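\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of $k$-Partite Consensus for Clusters of Cooperative and Antagonistic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
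We consider integrator agents on a connected, undirected, signed graph whose vertices form $k\ge3$ clusters, with cooperation inside the clusters and antagonism across them. De Pasquale and Valcher showed that, under a homogeneity assumption on the weights and a close friendship assumption on the graph, one self-confidence gain per cluster can be chosen so that each cluster reaches agreement, with limits that are generically not all zero. Their proof is a recursion on Schur complements. We give a short proof that needs only one quadratic estimate and one eigenvalue shift. It provides all the gains at once. It also allows close friendship to be replaced, under the same homogeneity assumption, by a weaker requirement: some cluster, or some pair of clusters, induces a connected subgraph.
\end{abstract}

\section{Introduction}

Vehicle formations, sensor networks and models of opinion formation all involve agents that reach a decision by exchanging information with their neighbours \cite{OFM,PT}. The classical theory assumes that the agents cooperate. In a social network some of them do not, and the natural outcome is then agreement within factions. Altafini \cite{Altafini} proved that on a connected graph made of two internally cooperative and mutually hostile groups, the signed Laplacian dynamics drives the groups to opposite values. On a connected graph with no such bipartition, it drives every state to zero.

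Agreement within an arbitrary number of groups is known as group or cluster consensus. In \cite{XiaCao,YuWang} it is studied under conditions on the total weight that an agent receives from each of the other groups. In \cite{Schaub} it is related to equitable partitions, for which the vectors that are constant on each group form an invariant subspace. In \cite{ShaoPan} self-loops are added to a signed network, in order to stabilize it or to obtain a nonzero steady state.

De Pasquale and Valcher \cite{DPV} considered graphs that are clustered in the sense of Davis \cite{Davis}, and allowed the designer to choose only the weight that each agent gives to its own opinion (see also \cite{DPV3} for three clusters). Their main result \cite[Theorem 4]{DPV} states that, under the homogeneity and close friendship assumptions recalled below, one gain per cluster suffices for \emph{$k$-partite consensus}.\footnote{All numbering and comparisons refer to the arXiv version of \cite{DPV}.} Their proof, the only one known to us for general $k$, eliminates the clusters one at a time through $k-1$ nested Schur complements. It has to maintain the sign pattern of the successive pivot blocks, which may force earlier gains to be revised. It also uses a parallel scalar recursion and three technical lemmas on Schur complements and Metzler matrices.

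The purpose of this paper is to prove the same theorem directly. We observe that close friendship yields one or two clusters that induce a connected subgraph. We use the signed Laplacian on this subgraph, and give a single large gain to all other agents. The resulting matrix is positive definite on a hyperplane whose normal is constant on each cluster. Subtracting its smallest eigenvalue then solves the problem. No recursion, matrix inversion or Perron--Frobenius theory is needed.

The individual tools are known. The sum of squares for two hostile groups is the one behind \cite{Altafini}, and the invariant subspace is standard for equitable partitions \cite{Schaub}. The large-gain estimate is an instance of the lemma of Finsler and Debreu \cite{Finsler,Debreu}. A shift by the smallest eigenvalue is applied to the signed Laplacian in \cite{ShaoPan}, although a shift alone does not determine which agents agree. Our contribution is the reduction to at most two clusters, and the resulting way of combining these tools. We prove each step, taking only the spectral theorem for granted.

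Section \ref{sec:problem} states the problem. Section \ref{sec:prelim} recalls the assumptions and gives two preliminary lemmas. Section \ref{sec:main} contains the main proof. Section \ref{sec:complete} treats complete unweighted graphs, and Section \ref{sec:concl} draws the conclusions.

\medskip
\textbf{Notation.} We set $[1,n]=\{1,\dots,n\}$. The entries of a matrix $A$ and of a vector $\bx$ are $[A]_{r,s}$ and $x_r$, and $\one_n\in\R^n$ is the vector of ones. Inequalities such as $A\ge0$ are entrywise, while $A\succeq0$ means that $A$ is symmetric and positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces. In a signed graph with adjacency matrix $\cA$, the vertices $r$ and $s$ are \emph{friends} if $[\cA]_{r,s}>0$ and \emph{enemies} if $[\cA]_{r,s}<0$. Paths may use edges of either sign, and a single vertex counts as a connected graph.

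\section{$k$-partite consensus: Problem statement}\label{sec:problem}

Following \cite{DPV}, we consider $N$ integrators, $\dot\bx=\mathbf{u}$, that communicate over a signed weighted graph $\cG$. Its adjacency matrix $\cA=\cA^\top\in\R^{N\times N}$ has zero diagonal.

\medskip
\textbf{Assumption 1.} [Connectedness and clustering] The graph $\cG$ is connected, and its vertices are partitioned into $k\ge3$ clusters $\cV_1,\dots,\cV_k$, of sizes $n_1,\dots,n_k\ge1$. The corresponding blocks $\cA_{i,j}\in\R^{n_i\times n_j}$ of $\cA$ satisfy $\cA_{i,i}\ge0$, and $\cA_{i,j}\le0$ for $i\ne j$.
\medskip

We number the agents cluster by cluster. Each cluster $\cV_i$ is assigned a gain $\delta_i\in\R$, and the feedback $\mathbf{u}=-\cM\bx$ gives
\begin{equation}\label{eq:model}
\dot\bx=-\cM\bx,\qquad
\cM=\diag\{\delta_1I_{n_1},\dots,\delta_kI_{n_k}\}-\cA .
\end{equation}
Let
\[
\cS=\big\{[c_1\one_{n_1}^\top,\dots,c_k\one_{n_k}^\top]^\top:\ c_1,\dots,c_k\in\R\big\}
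\]
be the space of vectors that are constant on each cluster. System \eqref{eq:model} reaches \emph{$k$-partite consensus} if, for all $\bx(0)$ outside a set of measure zero, $\bx(t)$ converges to a nonzero vector of $\cS$. As in \cite{DPV}, the limits of different clusters are not required to be distinct. The problem is to find gains for which this happens.

\section{$k$-partite consensus: Preliminary results}\label{sec:prelim}

We begin with the usual spectral criterion (cf.\ \cite[Lemma 1]{DPV}).

\begin{lemma}\label{lem:spectral}
System \eqref{eq:model} reaches $k$-partite consensus if and only if $\cM\succeq0$ and $\{0\}\ne\ker\cM\subseteq\cS$.
\end{lemma}

\begin{proof}
If the symmetric matrix $\cM$ has a negative eigenvalue, almost all trajectories diverge. Otherwise $\bx(t)$ tends to the orthogonal projection of $\bx(0)$ onto $\ker\cM$. Since proper subspaces have measure zero, this projection is almost always a nonzero vector of $\cS$ exactly when $\{0\}\ne\ker\cM\subseteq\cS$.
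\end{proof}

The remaining two hypotheses of \cite{DPV} are as follows.

\medskip
\textbf{Assumption 2.} [Homogeneity of trust/mistrust] Each block of $\cA$ has constant row sums: $\cA_{i,j}\one_{n_j}=c_{ij}\one_{n_i}$ for some $c_{ij}\in\R$, for all $i,j\in[1,k]$.

\medskip
\textbf{Assumption 3.} [Close friendship] There are distinct indices $i_1,\dots,i_{k-1}\in[1,k]$ with the following property. For each $h\in\{i_2,\dots,i_{k-1}\}$, any two distinct agents of $\cV_h$ are either
\begin{itemize}
\item[i)] friends, or
\item[ii)] enemies, respectively, of two (possibly equal) agents that lie in the same connected component of the subgraph induced by $\cV_{i_1}$.
\end{itemize}
\medskip

We shall use only one consequence of Assumption 3. Call a set of agents a \emph{core} if it is a cluster or the union of two clusters, and it induces a connected subgraph of $\cG$.

\begin{lemma}\label{lem:core}
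Under Assumptions 1, 2 and 3, $\cG$ has a core.
\end{lemma}

\begin{proof}
Set $p=i_1$ and $q=i_2$, which exist because $k\ge3$. By Assumption 3, any two agents of $\cV_q$ are joined by a path inside $\cV_p\cup\cV_q$. If $\cA_{p,q}=0$, these paths cannot leave $\cV_q$, so $\cV_q$ is a core. Otherwise some row of $\cA_{p,q}\le0$ has a negative sum, and by Assumption 2 all of its rows do. Every agent of $\cV_p$ then has an enemy in $\cV_q$, so $\cV_p\cup\cV_q$ is a core.
\end{proof}

\section{$k$-partite consensus: Problem solution under the homogeneity constraint}\label{sec:main}

We can now prove \cite[Theorem 4]{DPV}. We include the simplicity of the zero eigenvalue, which is obtained within the original proof and is used in \cite{DPV} for nonlinear models.

\begin{theorem}\label{thm:main}
Let $\cG$ satisfy Assumptions 1 and 2. Suppose that $\cG$ satisfies Assumption 3 or, more generally, that it has a core. Then there exist $\delta_1,\dots,\delta_k\in\R$ such that system \eqref{eq:model} reaches $k$-partite consensus and $0$ is a simple eigenvalue of $\cM$.
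\end{theorem}

\begin{proof}
By Lemma \ref{lem:core} there is a core $\cU$ in either case, and we may list its clusters first. Let $\bz\in\cS$ be equal to $1$ on one cluster of $\cU$, to $-1$ on the other (if there is one), and to $0$ outside $\cU$. For a number $\theta$ to be fixed below, set
\begin{equation}\label{eq:d}
d_i=\begin{cases}
\sum_{j:\,\cV_j\subseteq\cU}|c_{ij}|, & \text{if }\cV_i\subseteq\cU,\\
\theta, & \text{otherwise.}
\end{cases}
\end{equation}
Separating $\cU$ from the other agents, write
\[
\cM_0:=\diag\{d_1I_{n_1},\dots,d_kI_{n_k}\}-\cA
=\begin{bmatrix}\cL&-B\\-B^\top&\theta I-C\end{bmatrix}.
\]
Here $B$ and $C$ are submatrices of $\cA$, so their norms are at most $a:=\|\cA\|$.

\emph{Step 1: $\cM_0$ is positive definite on $\bz^\perp$.}
By Assumptions 1 and 2, for $r,s\in\cU$ we have $[\cL]_{r,r}=\sum_{\ell\in\cU}|[\cA]_{r,\ell}|$ and $[\cA]_{r,s}=z_rz_s|[\cA]_{r,s}|$. Therefore
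\[
\by^\top\cL\by=\sum_{r,s\in\cU,\ r<s}|[\cA]_{r,s}|\,(z_ry_r-z_sy_s)^2 .
\]
As $\cU$ induces a connected subgraph, this form vanishes exactly on the multiples of $\bz_\cU$, the restriction of $\bz$ to $\cU$. Hence $\bz^\top\cM_0\bz=0$, and there is $\gamma>0$ such that $\by^\top\cL\by\ge\gamma\|\by\|^2$ for all $\by\perp\bz_\cU$. Fix any $\theta>a+a^2/\gamma$. If $\bx=[\by^\top,\bw^\top]^\top\ne0$ is orthogonal to $\bz$, then $\by\perp\bz_\cU$, and so
\begin{align*}
\bx^\top\cM_0\bx
&\ge\gamma\|\by\|^2-2a\|\by\|\|\bw\|+(\theta-a)\|\bw\|^2\\
&=\gamma\Big(\|\by\|-\frac a\gamma\|\bw\|\Big)^2
+\Big(\theta-a-\frac{a^2}\gamma\Big)\|\bw\|^2\\
&>0 .
\end{align*}

\emph{Step 2: the shift.}
Let $\lambda$ be the smallest eigenvalue of $\cM_0$. Since $\bz^\top\cM_0\bz=0$, we have $\lambda\le0$. Choose
\begin{equation}\label{eq:delta}
\delta_i=d_i-\lambda,\qquad i\in[1,k].
\end{equation}
Then $\cM=\cM_0-\lambda I$ is positive semidefinite and singular, and it is still positive definite on $\bz^\perp$. Thus
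\begin{equation}\label{eq:ker}
\ker\cM\cap\bz^\perp=\{0\},
\end{equation}
and $\ker\cM$ has dimension one.

\emph{Step 3: $\ker\cM\subseteq\cS$.}
By Assumption 2, $\cM$ maps $\cS$ into itself. Being symmetric, it also maps $\cS^\perp$ into itself. So if $\bv\in\ker\cM$, the component of $\bv$ in $\cS^\perp$ lies in $\ker\cM$ too. This component is orthogonal to $\bz\in\cS$, hence it is zero by \eqref{eq:ker}. Therefore $\bv\in\cS$, and Lemma \ref{lem:spectral} gives $k$-partite consensus.
\end{proof}

\begin{remark}\label{rem:design}
Formulas \eqref{eq:d} and \eqref{eq:delta} give all the gains at once. One can take for $\gamma$ the second smallest eigenvalue of $\cL$ (any positive number if $|\cU|=1$), and replace $a$ by the largest absolute row sum of $\cA$. By Step 3, $\lambda$ is the smallest eigenvalue of the $k\times k$ matrix $\diag\{d_1,\dots,d_k\}-[c_{ij}]$, which represents $\cM_0$ on $\cS$. The gains are positive, because they are the diagonal entries of a positive semidefinite matrix with no zero row.
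\end{remark}

The next two examples show that having a core is strictly weaker than Assumption 3, and that this hypothesis cannot simply be omitted.

\begin{example}
Take three clusters of four agents, let $P$ be the $4\times4$ cyclic shift matrix, and set
\[
\cA=-\begin{bmatrix}0&I+P&2I\\ I+P^\top&0&I\\ 2I&I&0\end{bmatrix}.
\]
Assumptions 1 and 2 hold. Assumption 3 fails, since there are no friends, and the first and third agents of any cluster have no common enemy. However, $\cV_1\cup\cV_2$ induces a cycle of length $8$ and is therefore a core. Here $\gamma=2-\sqrt2$ and $a\le4$, so $\theta=32$ is admissible. Remark \ref{rem:design} gives $\lambda\approx-0.016$, and the gains are $2-\lambda$, $2-\lambda$ and $32-\lambda$. The limits of the three clusters are proportional to a vector approximately equal to $(1,-0.976,-0.032)$.
\end{example}

\begin{example}
Let $\cG$ be the cycle on the vertices $1,\dots,6$, in this order, with all weights equal to $-1$ and clusters $\cV_i=\{i,i+3\}$, $i\in[1,3]$. Assumptions 1 and 2 hold, but no gains achieve $3$-partite consensus. Indeed, suppose that $\cM\succeq0$ and that $\bv\in\ker\cM$ is nonzero and constant on each cluster. Set $\tilde v_r=(-1)^r|v_r|$. The entries of $\tilde\bv$ alternate in sign along the cycle, so $\tilde\bv^\top\cM\tilde\bv\le\bv^\top\cM\bv=0$, and hence $\tilde\bv\in\ker\cM$. Since $\tilde v_{i+3}=-\tilde v_i$ and $\tilde\bv\neq0$, this vector is not constant on each cluster. The criterion of Lemma \ref{lem:spectral} thus fails.
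\end{example}

\section{$k$-partite consensus for complete unweighted graphs}\label{sec:complete}

For complete unweighted graphs, gains in closed form were found in \cite[Section V]{DPV}. The Schur complement used there can also be avoided.

\begin{theorem}
Let $\cG$ satisfy Assumption 1, with all off-diagonal entries of $\cA$ in $\{-1,1\}$. If $\delta_i=2n_i-1$ for all $i\in[1,k]$, then system \eqref{eq:model} reaches $k$-partite consensus.
\end{theorem}

\begin{proof}
Comparing blocks gives
\[
\cM=\one_N\one_N^\top+2\diag\{n_iI_{n_i}-\one_{n_i}\one_{n_i}^\top\}_{i\in[1,k]},
\]
and hence
\[
\bx^\top\cM\bx=(\one_N^\top\bx)^2+2\sum_{i=1}^k\ \sum_{r,s\in\cV_i,\ r<s}(x_r-x_s)^2 .
\]
So $\cM\succeq0$, and $\ker\cM=\cS\cap\one_N^\perp$ has dimension $k-1>0$. The claim follows from Lemma \ref{lem:spectral}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have given a short proof of the $k$-partite consensus theorem of De Pasquale and Valcher. On a connected, undirected, clustered graph with homogeneous trust and mistrust, it is enough that one cluster, or one pair of clusters, induces a connected subgraph. The gains then come from one large parameter and one eigenvalue of a $k\times k$ matrix. As in \cite{DPV}, choosing them requires global information, while the resulting feedback is distributed. We have not characterized the homogeneous graphs without a core for which suitable gains exist, and this would be a natural next step.

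\end{document}
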